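# Brockett's Condition Is Sufficient for Local Continuous Stabilization of Analytic Systems with One Nonholonomic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time actor-critic methods presuppose that an admissible policy, that is, a continuous stabilizing state feedback, exists. This paper determines when one exists locally for real-analytic input-affine systems with $n\ge3$ states and $n-1$ independent inputs, provided that one Lie bracket of the input fields supplies the missing direction. The drift is any analytic field vanishing at the origin. We prove that Brockett's necessary condition is also sufficient, and that it holds exactly when a single determinant changes sign. The policy is time-invariant, has no memory, and is continuous at the origin. The proof uses contact transformations to move the points where the inputs cannot decrease a critic into the region where the drift does. If the linearization satisfies $\operatorname{rank}[A\ B]=n$, we also obtain exponential convergence and a critic with negative Hamiltonian, even in the presence of an unstable uncontrollable mode.

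## I. Introduction

Adaptive dynamic programming approximates an optimal feedback law by alternating between a critic and an actor. Its classical convergence theory starts from an admissible policy [2], [3]. Duan *et al.* [1] proposed to find such a policy in a warm-up phase, which trains actor and critic together until the Hamiltonian is nonpositive. Their analysis no longer asks the user to supply an admissible policy, but it still assumes that one exists.

For vehicles and other nonholonomic plants, existence is a serious issue. Brockett [4] showed that a controllable system may have no stabilizing policy, because the dynamics must map every neighborhood of the equilibrium onto a neighborhood of zero. His counterexample has three states, two inputs and one nonholonomic constraint. Coron [6] strengthened this necessary condition, and further refinements appear in [7]–[9]. The known converse results are mainly of three kinds.

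- *Reduction to another existence problem.* Artstein's theorem [10] asks for a smooth control Lyapunov function. The characterization in [11] asks for the stability of an associated system.
- *Special structure.* Sharp results are available for planar systems [12], [13] and for certain systems obtained by adding an integrator [14].
- *A larger class of controllers.* Time-varying feedback stabilizes broad classes of controllable systems [5, Ch. 11], but a static actor cannot represent it.

To the best of our knowledge, no direct criterion is known even for Brockett's example with a drift added. Consider
$$\dot x=u_1,\qquad \dot y=u_2,\qquad \dot z=z+yu_1-xu_2. \tag{1}$$
This system satisfies Brockett's condition. Yet it has no $C^1$ stabilizing policy, and no Lyapunov function that increases along its natural dilations (Section IV).

In this paper, we settle the local existence question for analytic input-affine systems with $n-1$ independent inputs whose missing direction is given by one bracket. The contributions are as follows.

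1. An admissible policy exists if and only if Brockett's condition holds. Equivalently, the determinant of the drift and the input fields takes both signs in every neighborhood of the origin (Theorem 1). No nondegeneracy of the drift is needed, and one of the signs may occur only in a thin cusp.
2. If $\operatorname{rank}[A\ B]=n$, the policy can be chosen to converge exponentially, and the inequality sought by the warm-up phase of [1] has a local solution (Theorem 2). This covers (1), and it tolerates non-affine terms of third order.

The results concern existence. They do not assert that gradient training finds these policies.

Several tools are borrowed. Contact flows and the manipulation of tangencies between surfaces and a contact structure are standard in contact topology [15], [16]. Our distortion estimates are in the spirit of Korányi and Reimann [17]. The passage from a Lyapunov function to a policy follows [10]. The new step is to place the tangencies of a whole family of level sets along prescribed curves, with inputs that still tend to zero.

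**Organization:** Section II formulates the problem and collects the tools. Section III contains the construction and the two theorems. Section IV gives examples and shows that the assumptions cannot be dropped. Section V concludes.

## II. Mathematical Preliminaries

### A. Systems with One Constraint

We study
$$\dot\xi=f(\xi)+\sum_{i=1}^{n-1}u_i\,g_i(\xi),\qquad \xi\in\mathbb R^n,\quad n\ge3,\quad f(0)=0. \tag{2}$$

**Assumption 1.** The fields $f,g_1,\dots,g_{n-1}$ are real analytic near $0$.

**Assumption 2.** The vectors $g_i(0)$ are linearly independent, and some bracket $[g_i,g_j](0)$ lies outside their span.

**Definition 1.** A policy $u=\pi(\xi)$ is *admissible* if it is continuous near $0$, $\pi(0)=0$, and the origin is locally asymptotically stable for all closed-loop solutions.

*Brockett's condition* says that the right side of (2) maps every neighborhood of $(0,0)$ onto a neighborhood of $0$. It is necessary for the existence of an admissible policy [4], [5, Ch. 11].

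Define
$$\alpha_\xi(v)=\det[v,g_1(\xi),\dots,g_{n-1}(\xi)],\qquad h(\xi)=\alpha_\xi(f(\xi)).$$
A velocity $v$ is produced by some input exactly when $\alpha_\xi(v)=h(\xi)$. We then call it *feasible*. The input is a continuous function of $(\xi,v)$ that vanishes at $(0,0)$, so we may work with velocities instead of inputs. Vectors in $\ker\alpha$ are called *horizontal*. Assumption 2 means that $\alpha\wedge d\alpha\neq0$ at $0$.

We write $a\lesssim b$ if $a\le Cb$ near the origin, and $a\asymp b$ if $a\lesssim b\lesssim a$. A *Puiseux series* is a convergent power series in $r^{1/N}$, $r\ge0$. A nonzero Puiseux series $c$ satisfies $|c|\asymp r^\mu$ for some rational $\mu\ge0$, and $|rc'|\lesssim|c|$.

We use the curve selection lemma [18]: if $h$ is analytic and $0$ lies in the closure of $\{h<0\}$, then some analytic arc starts at $0$ and otherwise lies in $\{h<0\}$.

### B. From Critics to Policies

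A continuous function $V\ge0$ is of *max type* if, near each point where it is positive, it is a maximum of finitely many $C^1$ functions. At such points the directional derivative $V'(\xi;v)$ is convex in $v$ and upper semicontinuous in $(\xi,v)$. We say that $v$ *decreases* $V$ if $V'(\xi;v)<0$.

**Lemma 1.** Consider an input-affine system with continuous coefficients and drift vanishing at $0$. Let $V,E$ be of max type, with $V+E$ vanishing exactly at $0$. Let $O\subset\{V>0\}$ be an open set containing $\{E=0\}\setminus\{0\}$. Suppose there are inputs $u_\xi$, tending to $0$ as $\xi\to0$, that decrease $E$ where $E>0$ and decrease $V$ on $O$.

Then there is an admissible policy, smooth off the origin, that decreases a positive definite function of max type off the origin. If $E\equiv0$, this function can be taken to be $V$.

*Proof.* Work in a compact neighborhood of $0$. For each $r>0$, $E$ has a positive lower bound on the compact set $\{V\ge r\}\setminus O$. Hence there is a continuous function $b$, with $b(0)=0$ and with continuous derivative $b'>0$ on $(0,\infty)$, such that $E>b(V)$ outside $O\cup\{0\}$. Then $u_\xi$ decreases $W=\max\{b(V),E\}$ at every $\xi\ne0$.

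By upper semicontinuity, the constant input $u_\xi$ decreases $W$ on a ball about $\xi$ of radius less than $|\xi|/2$. Combine these inputs by a smooth partition of unity. By convexity the resulting policy decreases $W$, and it tends to $0$ at the origin. Lyapunov's theorem gives asymptotic stability. ∎

The balls can be taken as small as we like. So a continuous positive bound on $|u_\xi|$ passes to the policy, up to a factor of two.

### C. Contact Flows and Dilations

Most of the work concerns the standard system
$$\dot x=u_1,\qquad \dot y=u_2,\qquad \dot z=yu_1+h(m),\qquad m=(x,y,z). \tag{3}$$
Here $\alpha=dz-y\,dx$, and the horizontal fields are $X_1=\partial_x+y\partial_z$ and $X_2=\partial_y$.

A *contact map* is a diffeomorphism $\Psi$ with $\Psi^*\alpha=c\alpha$ and $c>0$. It carries feasible velocities for $h$ to feasible velocities for $(ch)\circ\Psi^{-1}$. A function $G$ *generates* the field
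$$Y_G=G\,\partial_z-(X_2G)X_1+(X_1G)X_2=(-G_y,\ G_x+yG_z,\ G-yG_y). \tag{4}$$
Since $\mathcal L_{Y_G}\alpha=G_z\alpha$, its flow consists of contact maps.

Put
$$\delta_r(m)=(rx,ry,r^2z),\qquad \rho=(x^4+y^4+z^2)^{1/4}.$$
A *ray* is an orbit of the dilations $\delta_r$, and a *cone* is a union of rays. On $\mathbb R^3\setminus\{0\}$ we use the dilation-invariant metric $\mathfrak g$ with orthonormal frame
$$F_1=\rho X_1,\qquad F_2=\rho X_2,\qquad F_3=\rho^2\partial_z.$$
We denote its norm by $\|\cdot\|$ and its distance by $\operatorname{dist}$. We also set $\nabla_HU=(F_1U,F_2U)$ and $\eta=h/\rho^2$. The input that produces a feasible velocity $v$ satisfies
$$|u|\le\rho\,\|v\|. \tag{5}$$

On $\{x>0\}$ we use the chart
$$q=\log x,\qquad p=\frac yx-\frac{2z}{x^2},\qquad w=\frac z{x^2},\qquad \alpha=x^2(dw-p\,dq).$$
In this chart, generators refer to the form $dw-p\,dq$, so (4) applies with $(q,p,w)$ in place of $(x,y,z)$. Dilations become translations in $q$, and rays become lines on which $(p,w)$ is constant. Where $(p,w)$ is bounded, $\mathfrak g$ is equivalent to the Euclidean metric of the chart, and $\rho\asymp e^q$.

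Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$.

**Lemma 2 (Slow cutoffs).** Consider either of the following settings, on the set $\{s>0\}$:

- (a) $G_0=2z-xy$ and $s=\rho$, with the metric $\mathfrak m=\mathfrak g$;
- (b) $G_0=w$ and $s=(p^2+w^2)^{1/2}$, with $\mathfrak m=dq^2+(dp^2+dw^2)/s^2$.

Let $Y_\varepsilon$ be generated by $G_0\,\chi(\varepsilon\log s)$, and let $Z=Y_{G_0}$. Then
$$|Y_\varepsilon-\chi Z|_{\mathfrak m}\le C\varepsilon,\qquad |\mathcal L_{Y_\varepsilon}\mathfrak m|_{\mathfrak m}\le C\varepsilon,$$
with $C$ independent of $\varepsilon\in(0,1]$. In case (a), $Y_\varepsilon$ is tangent to the $z$-axis.

*Proof.* We have $Z=x\partial_x+y\partial_y+2z\partial_z$ in (a) and $Z=p\partial_p+w\partial_w$ in (b). By (4),
$$Y_\varepsilon=\chi Z+\varepsilon\chi'Z',\qquad Z'=G_0\big[(X_1\log s)X_2-(X_2\log s)X_1\big].$$
The flow of $Z$, together with the $q$-translations in (b), acts by isometries with compact quotient. It preserves $Z$, $Z'$ and $d\log s$. Hence these three objects and $\mathcal L_{Z'}\mathfrak m$ are bounded, and $\mathcal L_Z\mathfrak m=0$. Both estimates now follow, using
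$$|\mathcal L_{aX}\mathfrak m|\le|a||\mathcal L_X\mathfrak m|+2|da||X|.$$
In (a), $X_1\rho=X_2\rho=0$ on the $z$-axis, so $Z'$ vanishes there. ∎

## III. Construction of Admissible Policies

### A. Description of the Construction

Let $U$ have no critical points. A *tangency* of $U$ is a point where $\nabla_HU=0$. It is *positive* or *negative* according to the sign of $F_3U$. The inputs have no effect on $U$ at a tangency, so positive tangencies must lie in $\{h<0\}$ and negative ones in $\{h>0\}$.

Lemma 3 places the tangencies on two prescribed rays, apart from a periodic sequence of small balls. Lemma 4 shrinks these balls so that they fit into a cusp. Lemma 5 replaces one ray by an arbitrary Puiseux arc. The last two steps increase $\|v\|$ only by an arbitrarily small power of $1/\rho$, so by (5) the inputs still tend to zero. Theorem 1 then reduces every dimension to three.

### B. Existence Analysis

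**Lemma 3 (Placing the tangencies).** Let $\ell_\pm=\{(p,w)=(p_\pm,w_\pm)\}$ be two rays with $p_\pm\neq0$ and $w_+\neq w_-$. There are $T>0$ and points $a_\pm\in\ell_\pm$ with the following property.

Choose any neighborhoods of $a_\pm$, and let $B_\pm$ be the unions of their images under the integer powers of $\delta_{e^T}$. Then there is $U\in C^1(\mathbb R^3\setminus\{0\})$ with $U\circ\delta_{e^T}=U+T$ such that, whenever a point $m$ and numbers $\eta_0\in\mathbb R$, $L\ge1$ satisfy, for both signs,
$$|\eta_0|\le L,\qquad \pm\eta_0\le L\operatorname{dist}(m,\ell_\pm),\qquad \pm\eta_0<0\ \text{ if }m\in\ell_\pm\cup B_\pm, \tag{6}$$
some vector $v$ at $m$ satisfies
$$\alpha(v)=\rho^2\eta_0,\qquad dU(v)<0,\qquad \|v\|\le CL.$$
The constant $C$ depends only on $U$ and $B_\pm$.

*Proof.* *Step 1: a function with two rays of tangencies.* Let
$$W=\tfrac13(|x|^3+|y|^3)+yz+\tfrac43|z|^{3/2},\qquad U_0=\tfrac13\log W.$$
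By Young's inequality $W$ is positive definite, and $W\circ\delta_r=r^3W$.

We have $X_2W=y|y|+z$. Where this vanishes, $W_z=-y$ and $X_1W=x|x|-y^2$. So $U_0$ has no critical points. Its positive and negative tangencies are the rays $(p,w)=(-3,1)$ and $(p,w)=(3,-1)$, respectively.

In the chart, $U_0=q+k(p,w)$, where $k$ is smooth near these two points. The horizontal derivatives are $k_p$ and $1+pk_w$. Near both points $k_{pp}\ne0$, and along the curve $\{k_p=0\}$ the function $1+pk_w$ is a positive multiple of $1-|w|$. Hence $(k_p,\,1+pk_w)$ is a local coordinate system at each of the two points, and $w$ is a regular parameter on $\{k_p=0\}$.

*Step 2: a small oscillation.* Let $\chi_0(p,w)$ be a cutoff supported near the two points and equal to $1$ close to them. Put
$$U_1=U_0+K\tau^2\cos(q/\tau)\,\chi_0,\qquad T=2\pi\tau.$$
For fixed $K$ and small $\tau$ this perturbation is $C^1$-small. So $U_1$ has no critical points, and its tangencies lie where $\chi_0=1$. They solve
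$$k_p=0,\qquad 1+pk_w=K\tau\sin(q/\tau).$$
They therefore form two $T$-periodic curves $\Gamma_\pm$ of the form $(q,p(q),w(q))$, within $O(\tau)$ of the original rays. On these curves
$$P(q):=p(q)-w'(q)=\mp3-Kc_\pm\cos(q/\tau)+O(\tau),\qquad c_\pm\ne0.$$
Take $K$ large and then $\tau$ small. Then $P$ takes both signs on each curve.

For $U=U_1$ we have
$$\pm\operatorname{dist}(m,\Gamma_\pm)\,F_3U(m)\le C\,|\nabla_HU(m)|\quad\text{for all }m. \tag{7}$$
Near $\Gamma_\pm$ this follows from the coordinates in Step 1. Near $\Gamma_\mp$ the left side is negative. Elsewhere it follows from compactness modulo $\delta_{e^T}$.

Inequality (7) survives, with a new constant, if $U$ and $\Gamma_\pm$ are transported by a contact map that commutes with $\delta_{e^T}$. Indeed, such a map is bi-Lipschitz and preserves horizontal vectors. It also sends $F_3$ to a positive multiple of $F_3$ plus a horizontal vector.

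*Step 3: moving the curves.* We apply five such maps to each curve. Each is a flow map of a $T$-periodic generator. The generator is cut off in $(p,w)$ outside a neighborhood of the set swept by the curve.

(i) A constant generator translates $w$. Since $\Gamma_+\subset\{p<0\}$ and $\Gamma_-\subset\{p>0\}$, we can translate the curves independently to within $O(\tau)$ of the levels $w_\pm$. We take $\tau$ small enough that the remaining moves occur in disjoint strips about these levels.

(ii) The generator $w_\pm-w(q)$ has field $(0,-w'(q),w_\pm-w(q))$. Its time-one map turns the curve into $(q,P(q),w_\pm)$.

(iii) On the plane $w=w_\pm$, the time-one map of $\lambda(q)(w-w_\pm)$ multiplies $p$ by $e^{\lambda(q)}$. Since $P$ takes the sign of $p_\pm$ somewhere, we can arrange that $P=p_\pm$ on an open interval $J$.

(iv) On the same plane, the generator $-p\,a(q)+(w-w_\pm)a'(q)$ has field $a(q)\partial_q$. Choose $q_1\in J$ and $a(q)=\sin((q-q_1)/\tau)$. Put $q_0=q_1+T/2$ and $a_\pm=(q_0,p_\pm,w_\pm)$. Let $I$ be the range of $P$, and let
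$$\Sigma=\{q_0\}\times I\times\{w_\pm\}.$$
After flowing for a long time, the part of the curve outside $\ell_\pm$ lies in an arbitrarily small neighborhood of $\Sigma$ and its translates.

(v) The generator $(q-q_0)b(p)$ has field $b(p)\partial_p$ on $\Sigma$. Cut it off also in $q$, and extend it periodically. Choose $b$ to vanish on a small interval about $p_\pm$ and to point toward that interval on the rest of $I$. A long-time flow map fixes $\ell_\pm$ pointwise. It carries $\Sigma$, and hence a neighborhood of $\Sigma$, into the interior of the prescribed neighborhood of $a_\pm$.

Choose the map in (v) first and the time in (iv) afterwards. Let $U$ be the transport of $U_1$ by (i)–(v). Modulo the period, its curve $\Gamma_\pm$ lies in the union of $\ell_\pm$ and a compact subset of the interior of $B_\pm$. Distances to a ray are bounded, so
$$\operatorname{dist}(m,\ell_\pm)\le C\operatorname{dist}(m,\Gamma_\pm)\quad\text{for }m\notin B_\pm. \tag{8}$$

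*Step 4: choosing $v$.* If $\eta_0F_3U<0$, take $v=\eta_0F_3$.

Otherwise we claim that $\nabla_HU\ne0$ and $\eta_0F_3U\le CL|\nabla_HU|$. This is clear if $F_3U=0$. If $\pm F_3U>0$, then $\pm\eta_0\ge0$, so $m\notin\ell_\pm\cup B_\pm$, and the claim follows from (6)–(8). Now add to $\eta_0F_3$ the horizontal vector of length $(C+1)L$ opposite to $\nabla_HU$. ∎

**Lemma 4 (Shrinking the balls).** Let $\ell_\pm$ be as in Lemma 3, let $\sigma>0$, and let $h$ be continuous on a punctured neighborhood of $0$. Assume that

1. $|\eta|\lesssim\rho^{-\sigma}$;
2. $\mp\eta\asymp\rho^{\mu_\pm}$ on $\ell_\pm$, where $\mu_\pm\ge0$;
3. near $\ell_\pm$, the function $h/x^2$ is Lipschitz in $(p,w)$, uniformly in $q$.

Then there is a continuous positive definite $V$, of class $C^1$ off the origin, such that
$$\text{each small }m\ne0\text{ has a feasible }v\text{ with }dV(v)<0\text{ and }\|v\|\lesssim\rho^{-\sigma}. \tag{9}$$

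*Proof.* Near $a_\pm$, and likewise near each translate, use the coordinates
$$\hat x=w-w_\pm,\qquad \hat y=\frac1p-\frac1{p_\pm},\qquad \hat z=q-q_0-\frac{w-w_\pm}{p_\pm}.$$
Then $d\hat z-\hat y\,d\hat x=-(dw-p\,dq)/p$, and $\ell_\pm$ is the $\hat z$-axis. Let $\hat\rho$ and $\hat{\mathfrak g}$ be the gauge and metric of Section II-C in these coordinates.

Put $R_0=e^{-2/\varepsilon}$ and $R_1=e^{-1/\varepsilon}$. For small $\varepsilon$ the balls $\{\hat\rho\le R_1\}$ are disjoint, avoid the other ray, and lie where hypothesis 3 holds. Take $U$ from Lemma 3 with the neighborhoods $\{\hat\rho\le R_0\}$. Implied constants below may depend on $\varepsilon$, but constants in exponents do not.

Consider the translate of $a_+$ at $q=q_j\ll0$. Translates of $a_-$ are treated in the same way with signs reversed. Let $r_j=c\,e^{\mu_+q_j}\le R_0$. For a small $c>0$, hypotheses 2 and 3 give, on $\{\hat\rho\le R_1\}$,
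$$\eta<0\ \text{ where }\hat\rho\le r_j,\qquad |\eta|\lesssim\max\{\hat\rho,r_j\},\qquad \eta\lesssim|(\hat x,\hat y)|. \tag{10}$$

On this ball, let $\varphi$ be the flow of Lemma 2(a) for time $\log(R_0/r_j)$. It preserves the axis, and it maps $\{\hat\rho\le r_j\}$ onto $\{\hat\rho\le R_0\}$ by an exact dilation. It is bi-Lipschitz for $\hat{\mathfrak g}$ with constant
$$\Lambda=(R_0/r_j)^{C\varepsilon}\lesssim\rho^{-C\varepsilon\mu_+}.$$
Extend $\varphi$ by the identity outside the balls, and put $V=\exp(U\circ\varphi)$. Then $V\asymp\rho$. Outside the balls, (9) follows from Lemma 3 with $L\asymp\rho^{-\sigma}$.

Now let $m$ lie in the ball, and put $m'=\varphi(m)$ and $b=\max\{\hat\rho(m),r_j\}$. Define $\eta_0$ by
$$\alpha\big(d\varphi(b\,\eta F_3)\big)=\rho(m')^2\eta_0.$$
It has the sign of $\eta(m)$. There are two cases.

- If $\hat\rho(m)\le r_j$, then $|b\eta|\lesssim r_j^2$, and $\varphi$ multiplies the contact form by a factor $\asymp r_j^{-2}$. Hence $|\eta_0|\lesssim1$ and $\eta_0<0$.
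- If $\hat\rho(m)>r_j$, the $\hat{\mathfrak g}$-norm of $b\eta F_3$ is $\lesssim|\eta|/\hat\rho\lesssim1$. When $\eta\ge0$, (10) shows that this norm is also bounded by a multiple of the $\hat{\mathfrak g}$-distance from $m$ to the axis. The point $m'$ lies in the fixed shell $R_0<\hat\rho\le R_1$, where $\hat{\mathfrak g}$ and $\mathfrak g$ are equivalent. Hence $m'\notin B_+$, $|\eta_0|\lesssim\Lambda$, and $\eta_0\lesssim\Lambda^2\operatorname{dist}(m',\ell_+)$. Also $\eta_0<0$ if $m'\in\ell_+$.

In both cases (6) holds at $m'$ with $L\asymp\Lambda^2$. Let $v'$ be the vector given by Lemma 3. Then $v=b^{-1}d\varphi^{-1}(v')$ is feasible at $m$ and decreases $V$.

Finally, $\|v\|\lesssim\Lambda^3$. In the first case this is because $d\varphi^{-1}$ has norm $\lesssim r_j$. In the second it is because a $\hat{\mathfrak g}$-unit vector has $\mathfrak g$-norm $\lesssim\hat\rho$. For small $\varepsilon$ we have $\Lambda^3\lesssim\rho^{-\sigma}$. ∎

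**Lemma 5 (An arbitrary arc).** Let $h$ be continuous near $0$, with $\eta$ bounded. Assume that

1. $\eta\asymp\rho^{\mu'}$ on some open cone, where $\mu'\ge0$;
2. $-\eta\asymp r^\mu$ along an arc $\delta_r(c(r))$, where $\mu\ge0$ is rational, $c$ is a Puiseux series and $\rho(c)=1$;
3. $\eta$ is $C^1$ with $\|d\eta\|$ bounded on that cone and on an open cone containing $c(0)$.

Then the conclusion of Lemma 4 holds for every $\sigma>0$.

*Proof.* *Step 1: entering the chart.* Analytic contact maps of $\mathbb R^3\setminus\{0\}$ that commute with the dilations preserve the hypotheses, after reparametrizing the arc. They also preserve the conclusion. The rotations of $(x,y)$ that fix $z-xy/2$ are such maps. So is the flow generated by $-y\rho$, which has $\dot x=\rho$ on the $z$-axis.

After a rotation, and a short run of this flow if $c(0)$ lies on the axis, we may assume that $\{x>0\}$ contains $c(0)$ and part of the cone. The arc then has the form $(q,p(q),w(q))$, where $p$ and $w$ are Puiseux series in $e^q$. Call their limits $p_*$ and $w_*$.

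Choose a ray $\ell_-$ in the cone with $p_-\ne0$ and $w_-\ne w_*$. All further maps are supported near the ray $(p_*,w_*)$ and away from $\ell_-$. We shift the coordinate $w$ so that $w_*=0$.

*Step 2: flattening the arc.* Apply the time-one map of $-w(q)$, cut off in $(p,w)$. This map has bounded derivatives of all orders, so it preserves the hypotheses. The arc becomes $(q,P(q),0)$, where $P=p-w'$.

If $P=o(e^{\mu q})$, replace $P$ by $c_1e^{\mu q}$ with $c_1>0$ small. By hypothesis 3, we still have $-\eta\asymp e^{\mu q}$ on the new arc. Thus we may assume
$$P(q)=c_1e^{\nu q}(1+o(1)),\qquad c_1\ne0,\quad 0\le\nu\le\mu.$$
The derivatives of $\log|P|$ of every positive order are bounded.

If $\nu=0$, apply the time-one map of $\log(c_1/P(q))\,w$, again cut off. It has bounded derivatives and turns the arc into the ray $(c_1,0)$. Lemma 4 then finishes the proof.

*Step 3: the case $\nu>0$.* Use the notation of Lemma 2(b). Let $p_0$ be a small number with the sign of $c_1$, and put
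$$\lambda(q)=\log(P(q)/p_0)=\nu q+O(1).$$
For $q\ll0$, let $S$ be the time-one map generated by $\lambda(q)\,w\,\chi(\varepsilon\log s)$. Its field is
$$Y=\lambda Y_\varepsilon+\lambda'w\chi\,\partial_p.$$
There is $s_0>0$, depending on $\varepsilon$ but not on $p_0$, such that orbits starting in $\{s\le s_0\}$ stay where $\chi=1$ up to time one. On that set,
$$S(q,p,w)=\big(q,\ e^{\lambda}(p+\lambda'w),\ e^\lambda w\big), \tag{11}$$
and $S$ multiplies the contact form by $e^\lambda$. Take $|p_0|=s_0/2$. Then $S$ maps the ray $\ell_+=(p_0,0)$ onto the arc.

Let $\tilde h$ be the drift that $S$ carries to $h$, and let $\tilde\eta=\tilde h/\rho^2$. We check the hypotheses of Lemma 4 for $\tilde h$. Since $\nu\le\mu$, hypotheses 2 and 3 give
$$|\eta|\lesssim s+e^{\nu q}\quad\text{on the support of }Y. \tag{12}$$

On $\{s\le s_0\}$ we have $\tilde h=e^{-\lambda}\,h\circ S$. By (11) and (12), $\tilde h/x^2$ is bounded and uniformly Lipschitz in $(p,w)$ there. Moreover $dS$ is bounded there, and $-\tilde\eta\asymp e^{(\mu-\nu)q}$ on $\ell_+$.

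Next consider a point $m=(q,p,w)$ in the support of $Y$ with $s\ge s_0$. Along its orbit, Lemma 2 gives
$$|\dot q|\le C\varepsilon|\lambda|,\qquad \tfrac d{dt}\log s\ge-|\lambda|-C(1+\varepsilon|\lambda|),\qquad |\mathcal L_Y\mathfrak m|\le C(1+\varepsilon|\lambda|).$$
So $q$ changes by $O(\varepsilon|q|)$. Put $\Lambda=e^{C'\varepsilon|q|}$, with $C'$ large and independent of $\varepsilon$. Then $dS$ and its inverse have $\mathfrak m$-norm $\lesssim\Lambda$, and
$$s(Sm)\gtrsim e^{\nu q}/\Lambda,\qquad e^{\nu q(Sm)}\lesssim\Lambda e^{\nu q}.$$
By (12), the feasible vector $\eta F_3$ at $Sm$ has $\mathfrak m$-norm $\lesssim\Lambda^2$. Pulling it back gives $|\tilde\eta(m)|\lesssim\Lambda^3$. Also $\|dS(v)\|\lesssim\Lambda\|v\|$, because $\mathfrak m$ dominates the Euclidean metric of the chart on the support.

Lemma 4 therefore applies to $\tilde h$ with exponent $3C'\varepsilon$. Transport the resulting function and velocities by $S$. The transported velocities have norm $\lesssim\Lambda^4$, and $|q(Sm)|\ge|q|/2$ for small $\varepsilon$. Thus (9) holds once $8C'\varepsilon\le\sigma$. ∎

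We can now prove the main result.

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent.

- (a) System (2) has an admissible policy.
- (b) System (2) satisfies Brockett's condition.
- (c) The function $h=\det[f,g_1,\dots,g_{n-1}]$ takes both signs in every neighborhood of $0$.

When they hold, the policy can be chosen smooth off the origin.

*Proof.* The implication (a)⇒(b) is Brockett's theorem.

Suppose (c) fails, say $h\ge0$ near $0$. Choose $v$ with $\alpha_0(v)<0$. No positive multiple of $v$ is feasible near $0$, so (b) fails. It remains to prove (c)⇒(a).

*Step 1: normalization.* Let $A=Df(0)$, so that $dh(0)=\alpha_0\circ A$. If $dh(0)$ does not vanish on $\ker\alpha_0$, then some $Ag_i(0)$ lies outside the span of the input vectors. The linearization is then controllable, and a linear policy works. So assume that $dh(0)$ vanishes on $\ker\alpha_0$.

On a generic three-dimensional subspace, $\alpha\wedge d\alpha\ne0$ at $0$ and $h\not\equiv0$. Apply the analytic Darboux theorem on such a subspace and rescale $\alpha$. We obtain coordinates $(m,\zeta)\in\mathbb R^3\times\mathbb R^{n-3}$ in which $\alpha$ restricts to $dz-y\,dx$ on $\{\zeta=0\}$.

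Expand $h(m,0)$ in polynomials that are homogeneous under $\delta_r$. The first nonzero term has degree at least two. Hence $\eta=h(m,0)/\rho^2$ and $\|d\eta\|$ are bounded. After replacing $(y,z,\alpha)$ by their negatives if necessary, we have
$$\eta\asymp\rho^{\mu'}\quad\text{on some open cone in }\{\zeta=0\}. \tag{13}$$
By (c) and curve selection, there is an analytic arc from $0$ in $\{h<0\}$.

*Step 2: it suffices to stabilize a submanifold.* Let $M=\{\omega=0\}$ be a $C^1$ submanifold through $0$, where the components of $d\omega$ and $\alpha$ are independent. Suppose a continuous feasible field tangent to $M$ vanishes at $0$ and decreases a positive definite function $V$ of max type on $M$.

Complete $\omega$ to $C^1$ coordinates, and extend $V$ independently of $\omega$. By the independence of $d\omega$ and $\alpha$, the field extends to a continuous feasible field with $\dot\omega=-\omega$. Lemma 1 with $E=|\omega|$ gives (a).

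If the arc lies in $\{\zeta=0\}$, as it does when $n=3$, we are done. Indeed, Lemma 5 with $\sigma<1$, inequality (5) and Lemma 1 stabilize $M=\{\zeta=0\}$.

*Step 3: reduction to four states.* Otherwise, make a linear change $\zeta=(t,\zeta')$ so that $t>0$ and $\zeta'=O(t)$ on the arc. Along the arc $\zeta'=\phi(t)$, where $\phi$ is a Puiseux series with exponents at least one. Extend $\phi$ linearly to $t<0$ as a $C^1$ function, and let $M=\{\zeta'=\phi(t)\}$.

On $M$ the constraint form is $\alpha^t+k(m,t)\,dt$, where each $\alpha^t$ is a contact form in $m$. We remove the dependence on $t$ by the argument used for Gray's theorem [16]. Since $\alpha^t$ is contact, there is a unique field $Y_t$ with
$$\alpha^t(Y_t)=-k,\qquad \iota_{Y_t}d\alpha^t=d_mk-\partial_t\alpha^t\quad\text{on }\ker\alpha^t.$$
Then $\partial_t\alpha^t+\mathcal L_{Y_t}\alpha^t$ is a multiple of $\alpha^t$. So the flow of $Y_t$ from $t=0$ gives $C^1$ coordinates on $M$ in which the constraint form is a positive multiple of $dz-y\,dx$. The system on $M$ becomes
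$$\dot x=u_1,\qquad \dot y=u_2,\qquad \dot t=u_3,\qquad \dot z=yu_1+h(m,t).$$
The field $Y_t$ is analytic in $m$, continuous in $t$, and analytic in $(m,t^{1/N})$ for $t\ge0$. Hence the new $h$ is $C^1$, and it is analytic in $(m,t^{1/N})$ for $t\ge0$. It is unchanged at $t=0$, and it is negative on a Puiseux arc $(m_0(t),t)$.

*Step 4: improving the arc.* For $t\ge0$ put
$$a(t)=|h(0,t)|^{1/2}+|h_x(0,t)|+|h_y(0,t)|.$$
Either $a\equiv0$, or $a\asymp t^\nu$ for a rational $\nu>0$. Taylor expansion in $m$ gives
$$|h|+|t\,\partial_th|+\|d_mh\|\lesssim(\rho+a(t))^2. \tag{14}$$

We claim that the arc can be chosen with $m_0(t)\ne0$ and $a(t)\lesssim\rho(m_0(t))$ for $t>0$. This is automatic if $a\equiv0$. Otherwise suppose $\rho(m_0(t))=o(t^\nu)$. As $t\to0$, the functions $t^{-2\nu}h(\delta_{t^\nu}m,t)$ converge locally uniformly to a polynomial
$$Q=c_0+c_1x+c_2y+Q_2,\qquad (c_0,c_1,c_2)\ne0,$$
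where $Q_2$ has degree two under $\delta_r$. Since $h<0$ on the arc, $c_0\le0$. Therefore $Q(m_*)<0$ for some $m_*\ne0$, and we replace $m_0(t)$ by $\delta_{t^\nu}m_*$. This proves the claim.

*Step 5: stabilizing a graph.* Let $t=\theta(r)$ be the inverse of $r=\rho(m_0(t))$. It is a Puiseux series with $\theta\asymp r^\kappa$ for some $\kappa>0$.

Choose a smooth dilation-invariant $\chi_1$ with values in $[0,1]$. Let it equal $1$ near the limit ray of $m_0$, and $0$ on an open subcone of the cone in (13). Put
$$\psi(m)=\theta(\rho(m))\,\chi_1(m),\qquad \psi(0)=0.$$
By (14), Step 4 and the Lipschitz continuity of $h$,
$$|h(m,t)|\lesssim\rho^2\quad\text{for }-\rho^2\le t\le2\theta(\rho). \tag{15}$$
The drift $h(m,\psi(m))$ is a negative Puiseux series along $m_0$. By (13)–(15), it satisfies the hypotheses of Lemma 5.

Fix $0<\sigma<\min\{1,\kappa\}$. Lemmas 5 and 1 give a function $V(m)$ and a continuous policy $(u_1,u_2)=\pi(m)$ with $|\pi|\lesssim\rho^{1-\sigma}$. This policy decreases $V$ on the graph $\{t=\psi(m),\ m\ne0\}$, and hence on an open neighborhood of that graph.

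*Step 6: attracting to the graph.* Let $\beta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$e(m,t)=t-\psi(m)\,\beta\big(t/\theta(\rho)\big),\qquad e(0,t)=t.$$
Then $\partial_te\ge1$, and $e$ vanishes exactly on the graph. Also $\|d_me\|\lesssim\theta(\rho)$, and $d_me=0$ for $t\ge2\theta(\rho)$.

Use $(u_1,u_2)=\pi(m)$ everywhere. In the range (15) we have $\|\dot m\|\lesssim\rho^{-\sigma}$. Therefore $|d_me(\dot m)|\le C\rho^{\kappa-\sigma}$ whenever $t\ge-\rho^2$. Set
$$u_3=-\operatorname{sign}(e)\,\big(2C\rho^{\kappa-\sigma}+|t|\big).$$
This input tends to zero at the origin. It decreases $|e|$ where $e\ne0$ and $t\ge-\rho^2$. It also decreases $t_-=\max\{-t,0\}$ where $t<0$, because $e<0$ there.

Let $E=\max\{|e|,t_-^\gamma\}$ with $0<\gamma<\min\{1,\kappa/2\}$. Suppose $t<0$ and $|e|\ge|t|^\gamma$. Since $|e|\le\theta(\rho)+|t|$, we get $|t|^\gamma\le2\theta(\rho)$, and so $|t|\le\rho^2$ near the origin. Thus $|e|$ attains the maximum only where $t\ge-\rho^2$.

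It follows that $E$ is of max type, vanishes exactly on the graph, and decreases wherever it is positive. Lemma 1 applied to $V$ and $E$ stabilizes $M$, and Step 2 completes the proof. ∎

Under a rank condition on the linearization, Lemma 3 alone is enough, and it gives rates. Write $B=[g_1(0),\dots,g_{n-1}(0)]$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\operatorname{rank}[A\ B]=n$. Let
$$F(\xi,u)=f(\xi)+\sum_iu_ig_i(\xi)+O\big(|u|^2(|\xi|+|u|)\big)$$
be continuous, and let the running cost satisfy $0\le l(\xi,u)\lesssim|\xi|^2+|u|^2$. Then $\dot\xi=F(\xi,u)$ has an admissible policy $\pi$ with
$$|\pi(\xi)|\lesssim|\xi|^{1/2},\qquad |\xi(t)|\lesssim e^{-ct}|\xi(0)|^{1/2}$$
for some $c>0$. There is also a positive definite critic $V$, of class $C^1$ off the origin, whose Hamiltonian satisfies
$$l(\xi,\pi(\xi))+dV\big(F(\xi,\pi(\xi))\big)<0\quad\text{for small }\xi\ne0. \tag{16}$$

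*Proof.* If the linearization is controllable, use a linear policy and a quadratic critic.

Otherwise use the coordinates of Step 1 above. The rank condition says that $dh(0)\neq0$. Hence $h(m,0)=h_2(m)+O(\rho^3)$, where $h_2$ is a nonzero multiple of $z$ plus a quadratic form in $(x,y)$. Points $(1,0,z)$ with $|z|$ large give rays $\ell_\pm$ as in Lemma 3 on which $\pm h_2<0$. Choose $B_\pm$ inside $\{\pm h_2<0\}$.

Apply Lemma 3 and a partition of unity on the compact quotient by $\delta_{e^T}$. This gives a smooth $\delta_{e^T}$-invariant field $X$ with
$$\alpha(X)=h_2,\qquad dU(X)\le-c_1<0,\qquad \|X\|\le C. \tag{17}$$

Choose $\pi$ so that, in (2), $\dot\zeta=-\zeta$ and $(\dot x,\dot y)$ agree with $X$. Then $|\pi|\lesssim\rho+|\zeta|$. For the system $F$,
$$\dot m=X+O(\rho^3+|\zeta|),\qquad \dot\zeta=-\zeta+O(\rho^3+|\zeta|^3).$$
Let $W=e^{4U}+K|\zeta|^2$. We have $e^{4U}\asymp\rho^4$, and its Euclidean gradient is $O(\rho^2)$. Thus
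$$\dot W\le-4c_1e^{4U}+C\rho^2(\rho^3+|\zeta|)-2K|\zeta|^2+CK|\zeta|(\rho^3+|\zeta|^3).$$
For large $K$, the right side is at most $-c_2W$ near the origin, for some $c_2>0$. The bounds on $\pi$ and $\xi(t)$ follow from
$$|\xi|^2+|\pi|^2\lesssim W^{1/2}\lesssim|\xi|.$$
The same inequalities show that a large multiple of $W^{1/2}$ satisfies (16). ∎

**Remark 1.** Inequality (16) is the Lyapunov certificate that the warm-up phase of [1] tries to reach. It also bounds the cost of $\pi$ by $V$. Conversely, if $h$ does not change sign near the origin, Theorem 1 shows that no warm-up procedure can produce an admissible policy for (2).

**Remark 2.** Under Assumptions 1 and 2, every necessary condition for continuous stabilization, including Coron's homological condition [6], follows from Brockett's.

## IV. Examples

### A. Example I: An Unstable Uncontrollable Mode

For system (1), the change $z\mapsto(z+xy)/2$ gives (3) with $h=z-xy/2$. Here $h=h_2$, so (17) holds on all of $\mathbb R^3\setminus\{0\}$. The resulting policy is globally stabilizing, with
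$$|\pi|\le C\rho,\qquad \rho(m(t))\le Ce^{-ct}\rho(m(0)).$$

Return to the coordinates of (1), and take $l=x^2+y^2+|z|+|u|^2$. The cost of $\pi$ is at most $C\rho^2$. Along every trajectory,
$$\Big|\frac d{dt}(x^2+y^2+|z|)\Big|\le\tfrac32\,l,$$
so the optimal cost over all open-loop inputs is at least $c\rho^2$. The policy is therefore optimal up to a constant factor at every state.

The usual policy and critic classes do not contain this solution.

- No $C^1$ policy is admissible, because the closed-loop linearization would have the eigenvalue $1$.
- No $C^1$ Lyapunov function satisfies $ZV>0$ on a punctured neighborhood of $0$, where $Z=x\partial_x+y\partial_y+2z\partial_z$. Indeed, $Z/2$ is a feasible velocity for (1), so such a $V$ could have no tangencies. Lemma 1 would then stabilize the driftless system, contradicting Brockett's theorem.

By Rosier's theorem [19], a continuous asymptotically stable homogeneous field has a homogeneous Lyapunov function. So the second point also excludes policies with $\pi\circ\delta_r=r\pi$ for all $r$. Our policy has this symmetry only for a discrete set of dilations. Other systems that are stabilizable, but not homogeneously, were found in [20].

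### B. Example II: Parking a Vehicle in a Current

Consider a unicycle with speed $u_1$ and turning rate $u_2$. It is carried by an analytic current $(w_1,w_2)$ that vanishes at the origin:
$$\dot x=u_1\cos\vartheta+w_1(x,y),\qquad \dot y=u_1\sin\vartheta+w_2(x,y),\qquad \dot\vartheta=u_2.$$
Up to sign, $h=w_2\cos\vartheta-w_1\sin\vartheta$. This function fails to change sign near the origin exactly when, for some $c>0$, either $w_2\ge c|w_1|$ throughout a neighborhood or $-w_2\ge c|w_1|$ throughout a neighborhood. That case includes still water.

By Theorem 1, every other analytic current allows local stabilization of both position and heading by a continuous time-invariant policy. An example is $w=(x,y)$, which pushes the vehicle away from the target in every direction.

### C. Example III: The Assumptions Are Needed

Assumption 2 cannot be weakened to allow longer brackets. Consider
$$\dot x=u_1,\qquad\dot y=u_2,\qquad\dot z=z+y^2+y^2u_1.$$
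This system is analytic and satisfies Brockett's condition, and a double bracket of the input fields gives $\partial_z$. However, $\dot z\ge z$ whenever $|u_1|\le1$, so no admissible policy exists.

Assumption 1 cannot be weakened to smoothness. In (3), take a smooth $h$ that changes sign in every neighborhood of $0$ and vanishes on a sequence of spheres shrinking to $0$. Brockett's condition holds by the intermediate value theorem. On those spheres, a nonvanishing closed-loop field is horizontal. It never points along $\partial_z$, so it has degree zero. An asymptotically stable field in $\mathbb R^3$ has degree $-1$ on small spheres [5, Ch. 11], so again no admissible policy exists.

## V. Conclusion

For analytic input-affine systems with $n-1$ independent inputs and one bracket supplying the last direction, a locally admissible policy exists exactly when Brockett's condition holds. The existence assumption made in continuous-time actor-critic methods can therefore be checked, for this class, from the sign of one determinant. When $\operatorname{rank}[A\ B]=n$, the warm-up inequality also has a local solution with exponential convergence. Example I shows that this may require a nondifferentiable actor and a critic that is not monotone along dilations. Systems with several constraints, global stabilization in general, and the training of such actors are not treated here.
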